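# The Optimal Convergence Exponent of Model Predictive Task Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Predictive Task Sampling (MPTS) trains on the tasks that a risk predictive model ranks hardest in a random pool. Its convergence theorem gives no rate, assumes that the selection bias is dominated by the gradient, and leaves out the cost of learning the predictor. We determine the convergence exponent with this cost included. For $d$-dimensional task identifiers, noisy evaluations and a margin exponent $\kappa\in[0,1]$, the minimax stationarity error after $T$ rounds is
$$T^{-\frac{1+\kappa}{2d+5+\kappa}+o(1)}.$$
The exponent is $1/(d+3)$ under the margin condition of MPTS and $1/(2d+5)$ with no margin condition. It is attained by plain stochastic gradient descent (SGD) with an explicit predictor that uses one extra evaluation per round. The lower bound holds for every fixed batch size and every fixed larger pool size, even for algorithms that evaluate the whole pool.

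## 1 Introduction

Models that adapt to many tasks are often judged on their hardest ones. A common training rule draws $\hat B$ candidate tasks, evaluates them, and takes a gradient step on the $B$ worst. Evaluations can be expensive, and this rule discards many of them. Wang et al. [1] proposed MPTS, in which a risk predictive model (RPM) fitted to earlier evaluations ranks the candidates instead.

Two theorems in [1] support this design. The first says that a sufficiently small step preserves the order of task risks. The second says that the expected gradient norm tends to zero when tasks are ranked by their exact risks at the previous iterate. It assumes that near ties are rare and that the selection bias is eventually at most a fixed fraction of the gradient.

### 1.1 From stable rankings to an end-to-end rate

The exact previous risks of fresh candidates are unavailable to MPTS. The RPM must learn them from noisy observations, while its own selections move the learner and change the risks. Later analyses give a bandit interpretation [2] and one-step prediction bounds [3], but to our knowledge no convergence rate for this closed loop.

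We strengthen the convergence theorem of [1] in three ways.

1. In its setting of exact but stale rankings, neither the margin condition nor the bias hypothesis is needed, and the rate is $T^{-1/4}$ (Theorem 1).
2. An explicit RPM learned during training achieves the rate in the abstract, with no hypothesis on its accuracy (Theorem 2).
3. No other RPM, acquisition rule or optimizer improves the exponent (Theorem 3).

The first item adapts a standard argument. The other two are the main contribution.

### 1.2 Tail adaptation risk and stationarity

Task identifiers $\tau$ are uniform on $[0,1]^d$. For $\theta\in\mathbb R^P$, let $\ell(\tau;\theta)$ be the adaptation risk, averaged over the task's random data or rollouts. Fix integers $1\le B<\hat B$. A *pool* consists of $\hat B$ independent tasks.

**Definition 1 (Top-$B$ Risk).** For a bounded function $\varphi$ on tasks, $\Phi(\varphi)$ is the expected average of its $B$ largest values on a pool. The objective is $F(\theta)=\Phi(\ell(\cdot;\theta))$.

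Thus $F$ is the expectation of the Monte Carlo conditional value-at-risk (CVaR) that MPTS targets. It may be nonsmooth, but it is $L$-weakly convex under our assumptions, meaning that $F+\frac L2\|\cdot\|^2$ is convex. We use the usual stationarity measure [4]:
$$F_L(\theta)=\min_u\{F(u)+L\|u-\theta\|^2\},\qquad \mathcal G(\theta)=\|\nabla F_L(\theta)\|=2L\|\theta-\hat\theta\|,$$
where $\hat\theta$ is the unique minimizer. We have $2L(\theta-\hat\theta)\in\partial F(\hat\theta)$, and $\theta\mapsto\hat\theta$ is $2$-Lipschitz. For smooth losses under the margin condition of [1], Lemma 2 converts bounds on $\mathcal G$ into bounds on $\|\nabla F\|$.

## 2 Results

We first specify the class of methods to which optimality refers.

**Definition 2 (Pool-Based Algorithm).** In each round the algorithm sees a fresh pool. It may evaluate each candidate at most twice, adaptively and at any parameters. Each evaluation returns a noisy risk and a noisy gradient. After the last round the algorithm outputs a parameter. It may use randomness and unlimited computation.

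This class contains MPTS with any RPM, and also Top-$B$ training with exhaustive evaluation.

### 2.1 Drift-corrected risk prediction and its workflow

Our RPM is a histogram that tracks the risks at a running average of the iterates. One probe per round measures both a risk and its change along the averaged path. With $G,L,\kappa$ as in Section 4.1, set
$$h=\frac1{\lfloor T^{2/(2d+5+\kappa)}\rfloor},\quad \delta=h^{\frac{1+\kappa}2},\quad a=h^{d+2},\quad \beta=h^2,\quad \eta=\frac{ca}{\delta},\quad c=\min\Big\{\frac1{16G^2},\frac1{2L}\Big\}. \tag{1}$$
Split $[0,1]^d$ into $N=h^{-d}$ cubic cells, and identify vectors in $\mathbb R^N$ with cellwise constant functions.

**Algorithm 1 (Drift-Corrected MPTS).**

*Warm-up.* For $T$ rounds, evaluate the first candidate at $\theta=0$. Let $r_1$ be the last observed risk. Let $\mu_1(j)$ be the mean observed risk in cell $j$, or $r_1$ if the cell is empty. Set $\theta_1=\bar\theta_1=0$.

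*For $t=1,\dots,T$:*

1. **Score.** Set $S_t=\mu_t+hZ_t$, where $Z_t\in\mathbb R^N$ has independent coordinates with density $e^{-|z|}/2$.
2. **Select and train.** Select the $B$ candidates with the largest scores, breaking ties by position in the pool. Average their noisy gradients at $\theta_t$ to get $g_t$, and set $\theta_{t+1}=\theta_t-\eta g_t$.
3. **Average.** Set $\Delta_t=\beta(\theta_t-\bar\theta_t)$ and $\bar\theta_{t+1}=\bar\theta_t+\Delta_t$.
4. **Probe.** Draw $U_t$ uniformly from $[0,1]$. Evaluate the first candidate at $\bar\theta_t+U_t\Delta_t$, obtaining a risk $r_{t+1}$ and a gradient $\tilde g_t$. Let $J_t$ be its cell.
5. **Update the RPM.** Set
$$Y_t=a(r_{t+1}-r_t)+(1-a+aU_t)\langle\tilde g_t,\Delta_t\rangle,\qquad \mu_{t+1}=(1-a)\mu_t+ar_t\mathbf 1+NY_te_{J_t}.$$

*Output* $\theta_{t^*}$, with $t^*$ uniform on $\{1,\dots,T\}$.

A training round costs $B+1$ evaluations. If $B\ge2$, step 2 may use a uniformly random $B-1$ of the selected tasks. The cost is then exactly $B$, and the proofs are unchanged.

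### 2.2 Task dimension and margin determine the rate

| Ranking | Margin condition | Stationarity error |
|---|---|---|
| Exact, one step old [1] | $\kappa=1$, plus the bias hypothesis | tends to zero |
| Exact, one step old (Theorem 1) | none | $O(T^{-1/4})$ |
| Learned (Theorems 2 and 3) | $\kappa=1$ | $T^{-1/(d+3)+o(1)}$, optimal |
| Learned (Theorems 2 and 3) | none | $T^{-1/(2d+5)+o(1)}$, optimal |

The exponent has a simple informal reading. Stationarity $\epsilon$ calls for scores of accuracy $h$, where $h^{1+\kappa}=\epsilon^2$. Learning a Lipschitz function to this accuracy takes about $h^{-(d+2)}$ observations. The learner may travel a distance $1/\epsilon$, and the risks must be relearned once per unit of distance. Hence $T\approx\epsilon^{-1}h^{-(d+2)}$.

## 3 Discussion

A one-step lag does not change the $T^{-1/4}$ rate of SGD, but learning the ranking usually does. The exponent $1/4$ survives exactly when $d=1$ and $\kappa=1$. Faster worst-case rates for pool-based methods therefore require more structure than Lipschitz dependence on the identifier.

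The results have limits. Theorem 2 concerns Algorithm 1 and does not cover the variational RPM of [1]. The upper and lower bounds differ by a factor $T^{o(1)}$. The lower bound uses noisy risks and fresh pools, so it does not apply when risks are observed exactly or one task can be revisited many times.

## 4 Methods

### 4.1 Assumptions

Three constants below are normalized to one, which can be arranged by rescaling $\ell$.

**Assumption 1 (Regularity).** Each $\ell(\tau;\cdot)$ is differentiable and $L$-weakly convex. Moreover, $|\ell(\tau;\theta)-\ell(\tau';\theta)|\le\|\tau-\tau'\|_\infty$ and $F(0)-\inf F\le1$.

**Assumption 2 (Noisy Evaluation).** An evaluation at $(\tau,\theta)$ returns $(\tilde\ell,\tilde g)$ whose conditional mean, given everything before it, is $(\ell(\tau;\theta),\nabla\ell(\tau;\theta))$. Almost surely, $|\tilde\ell-\ell(\tau;\theta)|\le1$ and $\|\tilde g\|\le G$.

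**Assumption 3 (Margin).** Let $\ell_{(1)}\ge\dots\ge\ell_{(\hat B)}$ be the ordered risks of a pool at $\theta$. There are $\kappa\in[0,1]$ and $\rho\ge1$ such that $\mathbb P(\ell_{(B)}-\ell_{(B+1)}\le s)\le\rho s^\kappa$ for all $\theta$ and all $s>0$.

Assumption 3 always holds with $\kappa=0$ and $\rho=1$. The pairwise anti-concentration condition of [1] implies the case $\kappa=1$ by a union bound. Weak convexity is not listed in [1], whose proof drops Taylor remainders. It is the curvature bound that we use to control them, and it holds for all $L$-smooth losses.

### 4.2 Convergence with predicted rankings

**Lemma 1 (Cost of Misranking).** Let $S$ be a score function, fixed before the pool is drawn, with $\|S-\ell(\cdot;\theta)\|_\infty\le\varepsilon$. The selected batch differs from the true Top-$B$ batch with probability at most $\rho(2\varepsilon)^\kappa$. Its expected average risk is at least $F(\theta)-\rho(2\varepsilon)^{1+\kappa}$.

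**Lemma 2 (Smoothness from the Margin).** If $\kappa=1$ and the losses are $G$-Lipschitz with $L$-Lipschitz gradients, then $\nabla F$ is $(L+4\rho G^2)$-Lipschitz. Consequently $\|\nabla F\|\le(3/2+2\rho G^2/L)\,\mathcal G$.

**Theorem 1 (Convergence under Inexact Rankings).** Let Assumptions 1–3 hold. Run step 2 of Algorithm 1 from $\theta_1=0$, with deterministic step sizes $\eta_t$ and arbitrary score functions $S_t$ chosen before the pool is drawn. Put $\varepsilon_t=\|S_t-\ell(\cdot;\theta_t)\|_\infty$. Then
$$\sum_{t\le T}\eta_t\,\mathbb E\,\mathcal G(\theta_t)^2\le4+4LG^2\sum_{t\le T}\eta_t^2+8L\rho\sum_{t\le T}\eta_t\,\mathbb E(2\varepsilon_t)^{1+\kappa}. \tag{2}$$
In particular, let $S_t=\ell(\cdot;\theta_{t-1})$, with $\theta_0=\theta_1$. Then, with no margin condition:

- if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\mathbb E\,\mathcal G(\theta_t)\to0$;
- if $\eta_t=T^{-1/2}$, then $\frac1T\sum_{t\le T}\mathbb E\,\mathcal G(\theta_t)^2\le(4+20LG^2)/\sqrt T$.

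**Theorem 2 (End-to-End Rate).** Under Assumptions 1–3 there is $C=C(d,G,L,\rho)$ such that, for $T\ge C$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal G(\theta_{t^*})\le C\,T^{-\frac{1+\kappa}{2d+5+\kappa}}\log^2T,\qquad \big(\mathbb E\,\varepsilon_{t^*}^2\big)^{1/2}\le C\,T^{-\frac2{2d+5+\kappa}}\log^2T .$$

The constant is independent of $P$, and it depends on $B$ and $\hat B$ only through $\rho$. For $\kappa=1$, Lemma 1 also gives a ranking guarantee. At round $t^*$, the learned RPM selects exactly the true Top-$B$ batch with probability $1-O(T^{-1/(d+3)}\log^2T)$.

### 4.3 Optimality among pool-based algorithms

**Theorem 3 (Matching Lower Bound).** Fix $d\ge1$, $\kappa\in[0,1]$, $1\le B<\hat B$ and $\xi>0$. For every sufficiently large $T$ there is a dimension $P$, polynomial in $T$, with the following property. For every $T$-round pool-based algorithm there is an instance on which its output satisfies
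$$\min\big\{\mathbb E\,\mathcal G(\theta_{\rm out}),\ \mathbb E\|\nabla F(\theta_{\rm out})\|\big\}\ge T^{-\frac{1+\kappa}{2d+5+\kappa}-\xi}.$$
The instance satisfies Assumptions 1 and 2 with $G=L=1$, its losses have $1$-Lipschitz gradients, and $F$ is differentiable. For an absolute constant $C_0$ and independent $\tau,\tau'$,
$$\mathbb P\big(|\ell(\tau;\theta)-\ell(\tau';\theta)|\le s\big)\le C_0s^\kappa\quad\text{for all }\theta\text{ and }s>0.$$
Hence Assumption 3 holds with $\rho=C_0\hat B^2$.

The proofs are in Appendices B and C.

# Supplementary Information

## A Research Background

**Predictive task sampling.** The closest work after [1] is that of Wen et al. [3]. They separate reconstruction error from temporal lag. They also show that a predictor which approximates a first-order look-ahead of the risk has only a second-order lag. The accuracy of that approximation is a hypothesis of their result.

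**Tail risk optimization.** Top-$B$ training with exactly observed losses is analyzed in [5, 6]. For finitely many groups with noisy risks, compositional methods have complexity $O(\epsilon^{-6})$ [7], or $O(\epsilon^{-5})$ under a different stationarity notion or an additional regularity condition [8]. These bounds also grow with the number of groups.

**Learning a conditional risk.** Ruszczyński and Yang [9] track a conditional expectation with a parametric model that is assumed to contain it, and [10] studies the rate of this approach. Duchi, Hashimoto and Namkoong [11] give nonparametric excess-risk bounds for worst-case subpopulations and show that dependence on the dimension is unavoidable. We study stationarity from local evaluations, where the risks must be learned repeatedly along the path.

**Borrowed techniques.** Lemma 1 is a margin comparison of the kind used in [12], and Theorem 1 follows the envelope argument of [4]. The predictor combines recursive drift corrections [13–15] with evaluation at a random point of a segment [16]. The stability of perturbed scores comes from online learning [17, 18]. The lower bound uses a hidden chain and a soft projection [19, 20], together with moment-matched priors [21].

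What we add to these tools are two arguments. The upper bound lets the prediction error and the learner's movement control each other. The lower bound hides each link of the chain in the ranking of nearly tied tasks.

## B Convergence Analysis

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If $\ell_{(B)}-\ell_{(B+1)}>2\varepsilon$, the scores select the true batch. In every case the selected batch maximizes the average score, so its average risk is within $2\varepsilon$ of the maximum. Assumption 3 gives both claims. ∎

*Proof of Lemma 2.* Ties at the boundary have probability zero. By dominated convergence, $\nabla F(\theta)$ is the expected average gradient over the true Top-$B$ batch.

The batches at $\theta$ and $\theta'$ differ with probability at most $2\rho G\|\theta-\theta'\|$, and changing the batch changes the average gradient by at most $2G$. This gives the Lipschitz constant. The last claim follows from $\|\nabla F(\hat\theta)\|=\mathcal G(\theta)=2L\|\theta-\hat\theta\|$. ∎

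### B.2 Proof of Theorem 1

Condition on the past and on $S_t$. Let $f(\theta)$ be the expected average risk at $\theta$ of the batch selected by $S_t$. Then $f\le F$, $f$ is $L$-weakly convex, and $g_t$ has mean $\nabla f(\theta_t)$.

By Lemma 1 and the inequality $F(\hat\theta_t)+L\|\hat\theta_t-\theta_t\|^2\le F(\theta_t)$,
$$\langle\nabla f(\theta_t),\hat\theta_t-\theta_t\rangle\le f(\hat\theta_t)-f(\theta_t)+\tfrac L2\|\hat\theta_t-\theta_t\|^2\le\rho(2\varepsilon_t)^{1+\kappa}-\frac{\mathcal G(\theta_t)^2}{8L}.$$
Using $\hat\theta_t$ as a competitor in $F_L(\theta_{t+1})$ gives
$$F_L(\theta_{t+1})\le F_L(\theta_t)+2L\eta_t\langle g_t,\hat\theta_t-\theta_t\rangle+L\eta_t^2G^2.$$
Take expectations and sum. Since $F_L(0)\le F(0)$ and $F_L\ge\inf F$, we obtain (2).

For stale exact scores, $\varepsilon_1=0$ and $\varepsilon_t\le G^2\eta_{t-1}$. Apply (2) with $\kappa=0$ and $\rho=1$. The constant-step bound follows directly.

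For diminishing steps, put $x_t=\mathbb E\,\mathcal G(\theta_t)$. Then $\sum\eta_tx_t^2<\infty$, so $\liminf x_t=0$. Also $|x_{t+1}-x_t|\le6LG\eta_t$. For any $s>0$, each sufficiently late passage of $x_t$ from below $s$ to above $2s$ contributes at least $s^3/(12LG)$ to $\sum\eta_tx_t^2$. There are thus finitely many such passages, and $x_t\to0$. ∎

### B.3 Proof of Theorem 2

Here $C$ depends only on $d,G,L,\rho$. Let $\Lambda=\log(1/h)$, and assume $h\le1/16$. Write $\operatorname{av}$ for the average over $t\le T$, and $\mathbb E_t$ for expectation given the history before step 1 of round $t$. From (1),
$$h\le\delta\le\sqrt h,\qquad 1/T\le a\delta,\qquad Na=h^2,\qquad N\eta\le ch,\qquad \eta\le ch^2\le\beta/(2L).$$
Let $m_t\in\mathbb R^N$ be the cell averages of $\ell(\cdot;\bar\theta_t)$. Define
$$u_t=\theta_t-\bar\theta_t,\qquad E_t=\mu_t-m_t,\qquad b_t=4a+G\|\Delta_t\|,\qquad \omega^2=\operatorname{av}\mathbb E\,b_t^2/a^2 .$$
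Thus $\omega\ge4$ measures the speed of the averaged path. Note that $\Delta_t$, $b_t$ and $m_{t+1}$ are determined before round $t$.

Since $u_1=0$ and $u_{t+1}=(1-\beta)u_t-\eta g_t$, we have $\|\Delta_t\|\le\eta G$. It follows that $|r_{t+1}-r_t|\le3+2\eta G^2\le4$. Hence
$$|Y_t|\le b_t,\qquad Nb_t\le4h^2+cG^2h\le h/2. \tag{3}$$

**① Movement controls the prediction error.**

For a fixed task, the derivative of $s\mapsto(1-a+as)\ell(\tau;\bar\theta_t+s\Delta_t)$ is $a\ell+(1-a+as)\langle\nabla\ell,\Delta_t\rangle$. Integrating over $s\in[0,1]$ gives
$$\mathbb E_t[NY_te_{J_t}]=m_{t+1}-(1-a)m_t-ar_t\mathbf 1. \tag{4}$$
Therefore $E_{t+1}=(1-a)E_t+\chi_t$ with $\mathbb E_t\chi_t=0$. By (3), each coordinate of $\chi_t$ is bounded by $h$ and has conditional variance at most $Nb_t^2$.

Fix $t$, and write $E_t=(1-a)^{t-1}E_1+M_t$. Each coordinate of $M_t$ is a martingale sum whose predictable variance is at most
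$$V_t=N\sum_{s<t}(1-a)^{t-1-s}b_s^2\le\tfrac14 .$$
Freedman's inequality [22] states that a martingale sum $M$ with increments bounded by $h$ and predictable variance $V$ satisfies
$$\mathbb P\big(|M|\ge\sqrt{2vx}+hx,\ V\le v\big)\le2e^{-x}.$$
Apply it with $x=C\Lambda$ to every cell and every $v=2^kh^2$, for $0\le k\le\lceil2\log_2(1/h)\rceil$. Outside an event of probability $a^2$, this gives $\|M_t\|_\infty\le C(\sqrt{\Lambda V_t}+h\Lambda)$. The bound $\|M_t\|_\infty\le h/a$ always holds. Hence
$$\mathbb E\|M_t\|_\infty^2\le C(\Lambda\,\mathbb EV_t+h^2\Lambda^2).$$

In the warm-up, each cell expects $T/N\ge h^{-5/2}$ observations, and $\|E_1\|_\infty\le2$ always. The Chernoff and Hoeffding bounds give $\mathbb E\|E_1\|_\infty^2\le Ch^2$. Finally, $\operatorname{av}\mathbb EV_t\le Na\omega^2=h^2\omega^2$, so
$$\operatorname{av}\mathbb E\|E_t\|_\infty^2\le C\Lambda^2h^2\omega^2. \tag{5}$$

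**② The predicted tail risk serves as a potential.**

Let $\Psi(\mu)=\mathbb E\,\Phi(\mu+hZ)$ and $q(\mu)=\nabla\Psi(\mu)$. At a vector with distinct coordinates, $\partial_j\Phi$ is the expected fraction of the selected batch that lies in cell $j$. Thus $q_t=q(\mu_t)$ is the probability vector of these fractions in round $t$.

The function $\Psi$ is convex and satisfies $\Psi(\mu+s\mathbf 1)=\Psi(\mu)+s$. Also $\Psi(0)\le h\,\mathbb E\|Z\|_\infty\le Ch\Lambda$. By Jensen's inequality and the optimality of Top-$B$ selection,
$$\Psi(\mu)\ge\Phi(\mu)\ge\max\Big\{\langle q(\mu),\mu\rangle,\ \tfrac1N\textstyle\sum_j\mu(j)\Big\}. \tag{6}$$
Shifting $\mu$ by $se_j$ changes the density of $\mu+hZ$ by a factor between $e^{-|s|/h}$ and $e^{|s|/h}$. Since $\partial_j\Phi\ge0$, the same holds for $q_j$. Integrating,
$$\Psi(\mu+se_j)\le\Psi(\mu)+q_j(\mu)(s+s^2/h)\qquad(|s|\le h).$$
By (3), this applies to $s=NY_t/(1-a)$. For this $s$, convexity gives
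$$\Psi(\mu_{t+1})\le ar_t+a\Psi(0)+(1-a)\Psi(\mu_t+se_{J_t}).$$
Put $A_t=\langle q_t,m_{t+1}-m_t\rangle$. Take expectations, using (4), (6) and $\mathbb E_t\,q_t(J_t)=1/N$:
$$\mathbb E_t\Psi(\mu_{t+1})\le\Psi(\mu_t)+A_t+a\|E_t\|_\infty+Cah\Lambda+2Nb_t^2/h .$$
We have $\Psi(\mu_1)\le F(0)+2+\Psi(0)$. Since $\mathbb EM_{T+1}=0$, inequality (6) and Assumption 1 give $\mathbb E\Psi(\mu_{T+1})\ge\inf F-3$. Summing over $t$ and using (5),
$$-\operatorname{av}\mathbb EA_t\le C/T+Cah\Lambda\omega+2ah\omega^2. \tag{7}$$

**③ The potential controls the movement.**

Let $f_t(\theta)$ be the average of the cell means of $\ell(\cdot;\theta)$ with weights $q_t$. Selection depends on the candidates only through their cells and positions. Therefore
$$\mathbb E_tg_t=\nabla f_t(\theta_t),\qquad A_t=f_t(\bar\theta_t+\beta u_t)-f_t(\bar\theta_t).$$
Weak convexity gives $\langle\nabla f_t(\bar\theta_t+su_t),u_t\rangle\le\langle\nabla f_t(\theta_t),u_t\rangle+L\|u_t\|^2$ for $s\in[0,1]$. Integrating over $s\in[0,\beta]$,
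$$\langle\nabla f_t(\theta_t),u_t\rangle\ge A_t/\beta-L\|u_t\|^2.$$
Expand $\|u_{t+1}\|^2$ and use $2\eta L\le\beta$ to obtain
$$\mathbb E_t\|u_{t+1}\|^2\le(1-\beta)\|u_t\|^2-\frac{2\eta(1-\beta)}\beta A_t+\eta^2G^2 .$$
Sum this inequality, recall that $\Delta_t=\beta u_t$, and insert (7):
$$\frac{\operatorname{av}\mathbb E\|\Delta_t\|^2}{a^2}\le\frac{2c}{a\delta}\Big(\frac CT+Cah\Lambda\omega+2ah\omega^2\Big)+\frac{c^2G^2h^2}{\delta^2}\le C+C\Lambda\omega+4c\omega^2 .$$
On the other hand, $\omega^2\le32+2G^2\operatorname{av}\mathbb E\|\Delta_t\|^2/a^2$. Since $8cG^2\le1/2$ and $\omega$ is finite, we conclude that $\omega\le C\Lambda$.

**④ Conclusion.**

The score error satisfies
$$\varepsilon_t\le h\|Z_t\|_\infty+\|E_t\|_\infty+h+G\|u_t\|.$$
Here $\mathbb E\|Z_t\|_\infty^2\le C\Lambda^2$ and $G^2\operatorname{av}\mathbb E\|u_t\|^2\le a^2\omega^2/\beta^2\le h^2\omega^2$. With (5), we get $\operatorname{av}\mathbb E\varepsilon_t^2\le Ch^2\Lambda^4$, which is the second claim.

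By Jensen's inequality, $\operatorname{av}\mathbb E\varepsilon_t^{1+\kappa}\le C\delta^2\Lambda^4$. Also $1/(\eta T)\le\delta^2/c$ and $\eta\le c\delta^2$. Inequality (2) now gives $\operatorname{av}\mathbb E\,\mathcal G(\theta_t)^2\le C\delta^2\Lambda^4$, which implies the first claim. ∎

## C Lower Bound Analysis

We prove Theorem 3 with a random instance consisting of $K$ stages. Each stage has a hidden key. The gradient of $F$ points toward the key, but the evaluations reveal almost nothing about it for $n$ rounds.

Notation in this appendix is local. Fix $\zeta\in(0,1)$ and an odd integer $R\ge(2d+4)/\zeta$, and let $\nu\to0$. Constants $c,C$ and $o(\cdot)$ terms may depend on $d,\kappa,B,\hat B,\zeta$. *Absolute* constants depend on nothing. Set
$$D=\lceil(d+13)\log_2(1/\nu)\rceil,\qquad \sigma=\frac{\nu^{(1-\kappa)/2}}{D^2},\qquad \delta=\frac\nu{16\sigma},\qquad n=\lfloor\nu^{-d-2+\zeta}\rfloor .$$
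Choose $h\in[dR\nu,2dR\nu]$ with $1/h$ an integer. Choose a multiple $m$ of $h$ in $[\nu^{\kappa/2}/(2D^2),\ \nu^{\kappa/2}/D^2]$. With $c_0>0$ fixed in step ②, let
$$\gamma=c_0\sigma m^2\asymp\nu^{(1+\kappa)/2}/D^6,\qquad K=\lfloor1/\gamma\rfloor .$$
Then $\delta\ge\nu$, and all of the following tend to zero:
$$D\sigma,\quad Dm,\quad \delta,\quad \gamma/\delta,\quad D\nu/m,\quad D\nu m/\gamma,\quad \nu^2/\gamma .$$

**① Task profiles and their margin.**

Let $l_i=\frac18+\frac i{8D}$ for $i\le D$. Define a continuous function $b$ on $[0,1]$ with $b(\frac12)=\frac12$ as follows.

- On $[\frac12,1]$ it has slope $-1$, except on intervals $I_i$ of length $m$, where it equals $l_i$.
- On $[0,\frac12]$ it has slope $1$, except on intervals $J_i$ of length $m$, where it rises linearly from $l_i+(R+\frac18)\nu$ to $l_i+(R+\frac38)\nu$.

We also write $I_i,J_i$ for the slabs of tasks whose first coordinate $\tau_1$ lies in these intervals. Let $p_i(t)=(1-20D\operatorname{dist}(t,J_i))_+$. The $p_i$ have disjoint supports inside $(0,\frac12)$.

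Tile each slab $I_i$ with cubes of side $h$. On each cube, let $\psi_j$ be the tent function of coordinate $j$ that equals $1$ at the center and $0$ on the two corresponding faces. Set $\psi_j=0$ outside these slabs, and put $\psi=\prod_{j\le d}\psi_j$.

Let $P_{-1}$ and $P_{+1}$ be the $\mathrm{Bin}(R,\frac12)$ law conditioned to be even and odd, respectively. Their moments of order below $R$ agree, because $\sum_j(-1)^j\binom Rjj^r=0$ for $r<R$. The value $R$ has probability $0$ under $P_{-1}$ and $2^{1-R}$ under $P_{+1}$.

Independently for each $k\le K$, draw a uniform key $z^k\in\{\pm1\}^D$. Given the keys, draw independent heights $X_{k,Q}\sim P_{z_i^k}$ for the cubes $Q\subset I_i$. Let $H_k=X_{k,Q}\psi$ on each cube $Q$, and $H_k=0$ elsewhere.

Call the draw *typical* if, whenever $z_i^k=+1$, at least a fraction $2^{-R}$ of the cubes in $I_i$ have $X_{k,Q}=R$. Each slab contains at least $c\nu^{-1/2}/D^2$ cubes. By Hoeffding's inequality and a union bound, the draw is typical with probability $1-o(1)$.

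For $x\in\mathbb R^D$ and $w\in[0,1]^K$ with at most one nonzero coordinate, define
$$\varphi_{x,w}(\tau)=b(\tau_1)+\nu\psi_1(\tau)+\sigma\sum_i\tanh(x_i)p_i(\tau_1)+\nu\sum_kw_kH_k(\tau).$$
This function is Lipschitz in $\tau$ with an absolute constant. On the left half it depends only on $\tau_1$ and is strictly increasing, with slope at least $\frac12$ outside the $J_i$.

Consider the law of $\varphi_{x,w}(\tau)$. The tasks outside the slabs contribute a density at most $3$, and each $J_i$ contributes at most $4m/\nu$. Each $I_i$ contributes at most $m/\nu$, since along $\tau_1$ the profile has $2m/h$ linear pieces of absolute slope at least $2\nu/h$. For independent $\tau,\tau'$, it follows that
$$\mathbb P\big(|\varphi_{x,w}(\tau)-\varphi_{x,w}(\tau')|\le s\big)\le12s+32D^2m^2\min\{1,s/\nu\}. \tag{8}$$
This probability is therefore at most $13s^\kappa$, and also at most $13\nu^{\kappa-1}s$.

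**② The key determines the sign of the gradient.**

Let $\pi(u)=\frac{\hat B}B\,\mathbb P(\mathrm{Bin}(\hat B-1,u)\le B-1)$. Since $B<\hat B$, we have $-C\le\pi'\le0$ on $[0,1]$ and $\pi'\le-c$ on $[\frac13,\frac45]$.

A candidate is in the Top-$B$ batch when at most $B-1$ others exceed it. Ties have probability zero by (8). Hence, for derivatives in $x$ or $w$,
$$\partial\Phi(\varphi)=\mathbb E\big[\pi(u(\tau))\,\partial\varphi(\tau)\big], \tag{9}$$
where $u(\tau)$ is the mass of tasks with a larger value than $\tau$.

Fix a typical draw and a stage $k$. For a task with $\tau_1=t<\frac12$, let $u_0(t)$ be this mass when $w=0$, and let $u_0(t)+e(t)$ be the mass when $w$ is the basis vector $\mathbf e_k$. Adding $\nu H_k$ moves values upward within the disjoint windows $[l_j,l_j+(R+1)\nu]$. Thus $0\le e(t)\le m$, and $e(t)=0$ unless the value at $t$ lies in one of these windows. By (9),
$$d_i(x):=\partial_{x_i}\big[\Phi(\varphi_{x,\mathbf e_k})-\Phi(\varphi_{x,0})\big]=\sigma\operatorname{sech}^2(x_i)\int p_i\,\big[\pi(u_0+e)-\pi(u_0)\big]\,dt .$$
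Outside $J_i$, the integrand is nonzero on a set of length at most $CD\nu$. This part contributes a nonpositive term of size $O(\sigma mD\nu)=o(\sigma m^2)$. In particular, $-C\sigma m^2\le d_i\le0$ everywhere.

Suppose that $|x_i|\le2\delta$. Then $|\sigma\tanh x_i|\le\nu/8$, so the values on $J_i$ lie in $[l_i+R\nu,\ l_i+(R+\frac12)\nu]$. On $J_i$, both $u_0$ and $u_0+e$ equal $1-2l_i+o(1)$ and so lie in $[\frac13,\frac45]$. There are two cases.

- If $z_i^k=-1$, all values on $I_i$ are at most $l_i+R\nu$. Hence $e=0$ on $J_i$.
- If $z_i^k=+1$, a cube with $X_{k,Q}=R$ has values at least $l_i+(R+1)\nu\psi$. These exceed $l_i+(R+\frac12)\nu$ on a fixed fraction of the cube, whereas at $w=0$ all its values are at most $l_i+\nu$. Hence $e\ge cm$ on $J_i$.

We can therefore fix $c_0>0$ and $C_1\ge2$ so that $-C_1\gamma\le d_i\le0$ everywhere and, for $|x_i|\le2\delta$,
$$d_i\le-2\gamma\ \text{ if }z_i^k=+1,\qquad d_i\ge-\gamma/2\ \text{ if }z_i^k=-1 .$$
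Define $W:\mathbb R\to\mathbb R$ by $W(0)=0$ and the following derivative: $W'=\gamma$ on $[-\delta,\delta]$, $W'(t)=\gamma\pm C_1\gamma$ for $\pm t\ge2\delta$, and $W'$ is linear in between. The bounds on $d_i$ give
$$z_i^k\big(d_i(x)+W'(x_i)\big)\le-\gamma/2\qquad\text{whenever }z_i^kx_i\le\delta. \tag{10}$$

**③ The instance.**

The parameter is $\theta=(x,v)$, where $v$ has one coordinate for each pair $(k,z)$ with $k\le K$ and $z\in\{\pm1\}^D$. Put
$$\bar v=\frac v{\sqrt{1+\nu^4\|v\|^2}},\qquad y_k=\bar v_{k,z^k},\qquad \Gamma_k(x)=\Big(1-\sum_i(1-z_i^kx_i/\delta)_+^2\Big)_+^2,$$
$$w_k(y)=\Big(1-\sum_{j<k}(3-4|y_j|)_+^2-(4|y_k|-1)_+^2\Big)_+^2 .$$
If $w_k>0$, then $|y_k|<\frac12$ and $|y_j|>\frac12$ for all $j<k$. So at most one $w_k$ is nonzero at any point.

Let $A$ be the odd function whose derivative is $0$ on $[0,\delta]$, $1$ on $[2\delta,1]$, $0$ on $[2,\infty)$, and linear in between. Define
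$$U(x,y)=-\Phi(\varphi_{x,0})+\sum_iW(x_i)-\gamma\sum_kA(y_k)-\gamma\delta\sum_kw_k(y)\Gamma_k(x)\big(1+\tanh(y_k/\delta)\big),$$
$$\ell(\tau;\theta)=\varphi_{x,w(y)}(\tau)+U(x,y)+\frac\gamma{100}\sqrt{1+\|v\|^2}.$$
An evaluation replaces each $\nu H_k(\tau)$ in $\varphi$ by a fresh independent sign with mean $\nu H_k(\tau)$. It returns the value and gradient of the resulting function of $\theta$, so it is unbiased.

The following facts give the required regularity.

- Where $w_k>0$, the squares subtracted in its definition sum to less than $1$. Hence $\|\nabla w_k\|\le16$, and $\nabla w_k$ is Lipschitz with an absolute constant. The sets $\{w_k>0\}$ are disjoint, so signed sums of the $w_k$ also obey absolute bounds.
- Similarly, $\nabla\Gamma_k$ has size $O(1/\delta)$ and Lipschitz constant $O(1/\delta^2)$. The last three terms of $U$ thus have gradients of size $o(1)$, with Lipschitz constant $O(\gamma/\delta)=o(1)$.
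- By Lemma 2 and (8), $\nabla_x\Phi(\varphi_{x,0})$ has Lipschitz constant at most $\sigma+C\nu^{\kappa-1}\sigma^2=o(1)$. Its norm is at most $\sigma$.
- The map $v\mapsto\bar v$ is $1$-Lipschitz, and its Jacobian is $O(\nu^2)$-Lipschitz.
- We have $|\varphi|\le1$, $\gamma\sum_k|A(y_k)|\le2$ and $\sum_iW(x_i)\ge-o(1)$.

Thus the noise, sample gradients, smoothness constant, Lipschitz constant in $\tau$ and initial gap all have absolute bounds. Multiplying the instance by a small absolute constant makes each of them at most $1$, and (8) gives the stated margin. We work with the unscaled instance until step ⑥.

**④ The gradient stays large until the last stage.**

We claim that, for a typical draw,
$$|y_K|\le1\quad\Longrightarrow\quad\|\nabla F(\theta)\|\ge\gamma/200. \tag{11}$$
Write $F=\tilde F(x,y)+\frac\gamma{100}\sqrt{1+\|v\|^2}$, where $\tilde F=\Phi(\varphi_{x,w(y)})+U$. By (9), the terms of $\partial_{y_k}\tilde F$ that arise from differentiating the weights have size $O(D\nu m+\gamma\delta)=o(\gamma)$. They vanish when $|y_k|>\frac34$.

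If some $|y_k|$ lies in $[2\delta,1]$, then $A'(y_k)=1$, and so $\partial_{y_k}\tilde F\le-\gamma/2$.

Otherwise $|y_K|<2\delta$. Let $k$ be the first index with $|y_k|<2\delta$. All earlier indices have $|y_j|>1$, so $w=\mathbf e_k$ in a neighborhood. Two cases remain.

- If $z_i^kx_i<\delta$ for some $i$, then (10) gives $z_i^k\partial_{x_i}\tilde F\le-\gamma/2$, because $\Gamma_k$ is nondecreasing in $z_i^kx_i$.
- If not, then $\Gamma_k=1$ and $\partial_{y_k}\tilde F\le-\gamma\operatorname{sech}^2(2)\le-\gamma/15$.

Hence either $\|\nabla_xF\|\ge\gamma/2$ or $\|\nabla_y\tilde F\|\ge\gamma/15$. When $\|v\|\le\nu^{-2}/2$, all singular values of the Jacobian of $v\mapsto\bar v$ are at least $\frac12$. The second alternative then gives $\|\nabla_vF\|\ge\gamma/30-\gamma/100$, and (11) holds.

When $\|v\|>\nu^{-2}/2$, differentiate in the direction $v/\|v\|$. The derivative of $y_k$ has size at most $2\nu^2|y_k|$. Moreover $|y_k\,\partial_{y_k}\tilde F|\le2\gamma+o(\gamma)+\gamma\delta\le3\gamma$ for every $k$. Since $K\gamma\le1$, the derivative of $F$ is at least $\gamma/101-6\nu^2\ge\gamma/200$. This proves (11).

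**⑤ Each stage takes $n$ rounds.**

Say that $\theta$ *tests* $z$ at stage $k$ if $|\bar v_{k,z}|>\delta$, or if $z_ix_i>0$ for all $i$. Since $\|\bar v\|\le\nu^{-2}$ and $\delta\ge\nu$, one point tests at most $2\nu^{-6}$ keys at each stage.

Split the first $Kn$ rounds into $K$ consecutive periods of length $n$. By the Chernoff bound, with probability $1-o(1)$ each cube receives at most $C\nu^{\zeta-2}$ candidates in each period. Condition on pools with this property, which are independent of the instance. Draw in advance the signs for both permitted evaluations of every candidate.

*The signs hide the key.* Consider the $q\le C\nu^{\zeta-2}$ stage-$k$ signs $\chi_1,\dots,\chi_q$ of one cube during period $k$. Given the cube's height $X$, they are independent with means $X\beta_j$, where $0\le\beta_j\le\nu$. After averaging over $X$, their density with respect to fair signs is
$$\mathbb E_X\prod_j(1+X\beta_j\chi_j)=\sum_{S\subseteq[q]}\mathbb E[X^{|S|}]\prod_{j\in S}\beta_j\chi_j .$$
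The terms with $|S|<R$ agree under $P_{-1}$ and $P_{+1}$. By Parseval's identity, the two laws have total variation distance at most
$$\Big(\sum_{r\ge R}(qR^2\nu^2)^r\Big)^{1/2}\le C\nu^{\zeta R/2}\le C\nu^{d+2}.$$
There are at most $\nu^{-d}$ cubes, and they are independent given the key. So, for every value of $z^k$, the law of all stage-$k$ signs in period $k$ is within $C\nu^2$ of one fixed reference law.

*The other observations also hide it.* Let $\mathcal E_k$ be the event that no evaluation point in the first $kn$ rounds tests $z^k$ at stage $k$. Let $\mathcal E_0$ be the sure event.

Consider a *censored* run of $kn$ rounds with the same randomness. Its oracle replaces the functions $y_k$ and $\Gamma_k$ by zero, and it replaces the stage-$k$ signs before period $k$ by zero.

At a point that does not test $z^k$, the first replacement changes neither the value nor the gradient. Indeed, $A(y_k)$ and $\Gamma_k$ vanish there together with their gradients, and all the weights are locally independent of $y_k$. The second replacement matters only if $k\ge2$ and $w_k>0$, and such a point tests $z^{k-1}$ at stage $k-1$.

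On $\mathcal E_{k-1}\setminus\mathcal E_k$, the two runs therefore choose the same points up to and including the first test of $z^k$. In particular, the censored run tests $z^k$.

The censored run depends on $z^k$ only through the stage-$k$ signs of period $k$. Replacing their law by the reference law costs at most $C\nu^2$ in probability and makes the run independent of $z^k$. Since $Kn\le\nu^{-d-4}$,
$$\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le C\nu^2+2\hat BKn\cdot2\nu^{-6}\cdot2^{-D}\le C\nu^2 .$$
Sum over $k$ and remove the conditioning on the pools. As $K\nu^2\to0$, we obtain $\mathbb P(\mathcal E_K)=1-o(1)$.

**⑥ Conclusion.**

Choose $\nu=(T+1)^{-2/(2d+5+\kappa-2\zeta)}$. For large $T$ we have $Kn\ge T+1$, and $P=D+K2^D$ is polynomial in $T$. Treat the output as an evaluation point in round $T+1$. With probability $1-o(1)$, the draw is typical and $\mathcal E_K$ holds, so the output has $|y_K|\le\delta$.

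Now rescale the instance as in step ③. On this event, (11) gives $\|\nabla F(\theta_{\rm out})\|\ge c\gamma$. If the proximal point $\hat\theta_{\rm out}$ has $|y_K|\le1$, then $\mathcal G(\theta_{\rm out})=\|\nabla F(\hat\theta_{\rm out})\|\ge c\gamma$. Otherwise $\|\theta_{\rm out}-\hat\theta_{\rm out}\|\ge\frac12$, because $y_K$ is $1$-Lipschitz, and then $\mathcal G(\theta_{\rm out})\ge1$.

Averaging over the draw, some fixed instance has
$$\mathbb E\min\big\{\mathcal G(\theta_{\rm out}),\|\nabla F(\theta_{\rm out})\|\big\}\ge c\gamma\ge\frac{c\,T^{-\frac{1+\kappa}{2d+5+\kappa-2\zeta}}}{\log^6T}.$$
Taking $\zeta$ small in terms of $\xi$ completes the proof of Theorem 3. ∎
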